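\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\D}{\mathrm D}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Counterexamples to uniform stabilization of dNLS]{Counterexamples to uniform
exponential stability for the defocusing nonlinear Schr\"odinger equation with locally
distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a localized damping which stabilizes the linear Schr\"odinger equation
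exponentially need not stabilize the defocusing equation uniformly in the data. On flat
tori of dimension $N\ge2$, and for every power $p>0$, we construct large smooth solutions
that keep almost all of their energy for any prescribed time. The damping must vanish near
a subtorus of codimension one and satisfy an explicit condition. Both requirements hold
whenever it is supported in one half of the torus. This gives a negative answer, for such
dampings, to a question of Le Balc'h and Martin. It also shows that on almost every flat
two-torus uniform stabilization forces the support of the damping to meet every geodesic.
For the cubic equation on the disc, with a damping that vanishes near one diameter, we
construct solutions of arbitrarily small mass that keep almost all of their mass and
energy for any prescribed time. On the product of the disc with a ball of dimension at
least five, the mass of weak solutions is retained even for suitable data of arbitrarily
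small energy. The proofs derive the \emph{focusing} cubic equation on a circle as a limit
of the defocusing equation, and store the wave in one of its solitons.
\end{abstract}

\maketitle

\section{Introduction}

We ask whether the solutions of the damped defocusing equation (dNLS)
\begin{equation}\label{nls}
\begin{cases}
i\,\partial_t y+\Delta y-|y|^p\,y+i\,a(x)\,y=0&\text{in }\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
decay at a rate independent of $y_0$ whenever those of the linear equation do. Here $p>0$,
and $\Omega$ is a flat torus or a bounded domain. In the second case $y=0$ on
$\partial\Omega$. The mass and the total energy are
\[
E_0(y)=\tfrac12\|y\|_{L^2}^2,\qquad
E(y)=E_0(y)+\tfrac12\|\nabla y\|_{L^2}^2+\tfrac1{p+2}\|y\|_{L^{p+2}}^{p+2}.
\]
We say that \eqref{nls} is \emph{uniformly stabilized} if there are $C,\gamma>0$,
independent of the solution, with
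\begin{equation}\label{unif}
E(y(t))\le Ce^{-\gamma t}E(y_0).
\end{equation}

In optics, $a$ describes an absorbing region, and a defocusing nonlinearity is one that
spreads a beam. One would therefore expect the nonlinearity to help the wave reach the
absorber. We shall see that it can keep the wave away from it.

\subsection{Assumptions}
Throughout, $a\in C^\infty(\overline\Omega)$ and $a\ge0$. We write $\T_\ell=\R/\ell\Z$, and
$\|\cdot\|$ is an $L^2$ norm in space.

Suppose first that $\Omega=\R^N/\Gamma$ is a flat torus, with dual lattice
$\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\Z\}$. For a primitive vector $e\in\Gamma^*$ put
$\mathbf n=e/|e|$ and $\ell=2\pi/|e|$. The fibres of the map
$x\mapsto s=\mathbf n\cdot x\in\T_\ell$ are subtori of codimension one. Let $b(s)$ be the
mean of $a$ over the fibre, let $\bar b$ be the mean of $b$, and let $U_0$ be the primitive
of $\bar b-b$ with mean zero. Let $\mathcal G$ be the closure in $\R$ of the group
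$\mathbf n\cdot\Gamma^*$. Our assumption is:
\begin{itemize}
\item[(T)] For some primitive $e\in\Gamma^*$, the function $b$ vanishes near a point $s_*$
such that $U_0(s_*)\in\mathcal G$.
\end{itemize}

\begin{remark}\label{cases}
Let $a\not\equiv0$, and let $b$ vanish on a nonempty open interval $I_0$. Then (T) holds in
each of the following cases.
\begin{enumerate}[(i)]
\item \emph{$\supp b\subset[0,\ell/2]$.} If $s_c$ is the barycentre of $b$, then
$U_0(s)=\bar b\,(s-s_c-\ell/2)$ on $(\ell/2,\ell)$, and we take $s_*=s_c+\ell/2$. On
$(\R/2\pi\Z)^N$ this covers every damping supported in $\{0\le x_1\le\pi\}$.
\item \emph{$b$ is even about a point $s_*\in I_0$.} Then $U_0(s_*)=0$.
\item \emph{$\bar b\,|I_0|>|e|$.} Then the interval $U_0(I_0)$ meets
$|e|\Z\subset\mathcal G$. So every large multiple of $a$ satisfies (T).
\item \emph{$e\cdot\xi/|e|^2$ is irrational for some $\xi\in\Gamma^*$.} Then
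$\mathcal G=\R$.
\end{enumerate}
\end{remark}

On the unit disc $\DD\subset\R^2$ we assume only:
\begin{itemize}
\item[(D)] The function $a$ vanishes in a neighbourhood of a closed diameter.
\end{itemize}

\subsection{A few words on earlier work}
The linear Schr\"odinger group on a flat torus is observable from every nonempty open set;
see Jaffard \cite{Jaf}, Anantharaman and Maci\`a \cite{AM}, and Anantharaman et al.\
\cite{AFM}. On the disc it is observable from every relatively open subset of
$\overline\DD$ that meets the boundary, by Anantharaman, L\'eautaud and Maci\`a
\cite[Theorem 1.2]{ALM}. Observability implies exponential stability \cite{Liu}. Hence the
linear damped equation decays exponentially in $L^2$, and by interpolation in $H^1$, if
$a\not\equiv0$ on a torus or $a|_{\partial\DD}\not\equiv0$ on the disc. In particular, the
geometric control condition (GCC), which asks every ray to enter $\{a>0\}$, is not needed.

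For polynomial nonlinearities on tori, Rosier and Zhang \cite{RZ} showed that every
$a\not\equiv0$ stabilizes data that are small in a suitable Sobolev space. Decay with
constants depending on the size of the data was obtained, for various feedbacks and under
GCC, by Dehman, G\'erard and Lebeau \cite{DGL}, Laurent \cite{Lau} and Loyola \cite{Loy}.
Our starting point is the paper of Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and
V\'ejar-Asem \cite{CCOSV}, which considers \eqref{nls} for all $N$ and $p$. Under a
multiplier condition on the damped region, its main theorem states that a weak solution
built from Yosida approximations satisfies
\begin{equation}\label{semi}
E_0(y(t))\le Ce^{-\gamma t}E_0(y_0)\quad\text{for large }t,
\qquad C,\gamma\text{ depending on }\|y_0\|_{H^1_0}.
\end{equation}

Whether the constants can be independent of the data was asked in \cite[Remark 1]{DGL}.
Le Balc'h and Martin \cite{LBM} proved \eqref{unif} for the cubic equation on
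$(\R/2\pi\Z)^N$, $N\le3$, when $a>0$ near all the faces of the fundamental cube. In view of
the linear theory, they asked how far this geometric assumption can be weakened
\cite[Section 1.2]{LBM}. They singled out a neighbourhood of one circle in the two-torus as
a case where their method does not give decay of the total energy.

\subsection{Motivation}
The large data results just quoted impose much more geometry than the linear theory
requires. Our aim is to show that this is not merely a defect of the proofs. The estimate
\eqref{unif} is false for a damping supported near one circle of the two-torus, although it
is true for two transversal circles by \cite{LBM}. Even \eqref{semi} does not follow from
linear stability.

The reason is that the defocusing equation contains a focusing one. On a torus, a beam
running through an intense background digs a channel in it and is guided by that channel.
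This is the self-localization of impurities known in the physics of Bose--Einstein
condensates \cite{ST}. On the disc, waves travelling along diameters disperse in the
angular variable with the opposite of the usual sign, so repulsion acts as attraction.

\subsection{Main results}

\begin{theorem}[Flat tori]\label{thmT}
Let $\Omega$ be a flat torus of dimension $N\ge2$, let $p>0$, and assume {\rm(T)}. For all
$T>0$ and $\varepsilon\in(0,1)$, problem \eqref{nls} has a solution
$y\in C^\infty([0,T]\times\Omega)$ such that
\[
E(y(t))>(1-\varepsilon)\,E(y(0))\qquad\text{for }0\le t\le T.
\]
In particular \eqref{unif} fails, and it still fails if $Ce^{-\gamma t}$ is replaced by any
function tending to zero.
\end{theorem}

\begin{corollary}\label{corG}
Let $\Omega=\R^2/\Gamma$, where the three entries $g_{11},g_{12},g_{22}$ of a Gram matrix of
$\Gamma$ are linearly independent over $\mathbb Q$. If \eqref{nls} is uniformly stabilized
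for some $p>0$, then $\supp a$ meets every geodesic.
\end{corollary}

\begin{theorem}[The disc]\label{thmD}
Let $\Omega=\DD$ and $p=2$, and assume {\rm(D)}. For all $T>0$ and $\varepsilon\in(0,1)$,
problem \eqref{nls} has a solution $y\in C([0,T];H^2\cap H^1_0)\cap C^1([0,T];L^2)$ with
$E_0(y(0))<\varepsilon$ and
\[
E_0(y(t))>(1-\varepsilon)\,E_0(y(0)),\qquad E(y(t))>(1-\varepsilon)\,E(y(0))
\qquad\text{for }0\le t\le T.
\]
\end{theorem}

These solutions have large energy. In higher dimensions the energy can be small. The
equation is then energy-supercritical, and we use the weak solutions of \cite{CCOSV}.

\begin{definition}
Let $\Omega$ be a bounded domain and $p=2$. Let $y_0\in L^4(\Omega)$ belong to the domain of
the Dirichlet Laplacian. Denote by $y_n$ the solution of \eqref{nls} in which
$\mathcal By=|y|^2y$ is replaced by its Yosida approximation
$\mathcal B_n=n\bigl(I-(I+n^{-1}\mathcal B)^{-1}\bigr)$. A \emph{Yosida solution} is a limit
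in $C([0,T];L^2)$ of a subsequence of $(y_n)$.
\end{definition}

\begin{theorem}[Small energy]\label{thmS}
Let $\Omega=\DD\times\mathbb B$, where $\mathbb B$ is the unit ball of $\R^d$ and $d\ge5$.
Let $p=2$, and let $a$ depend only on the variable in $\DD$ and satisfy {\rm(D)}. For all
$T>0$ and $\varepsilon\in(0,1)$ there is a datum $y_0$ with $E(y_0)<\varepsilon$ that has
the following property. Yosida solutions exist, each is a weak solution of \eqref{nls} in
$L^\infty(0,T;H^1_0\cap L^4)$, and each satisfies
\[
E_0(y(t))>(1-\varepsilon)\,E_0(y_0)\qquad\text{for }0\le t\le T.
\]
\end{theorem}

If $a|_{\partial\DD}\not\equiv0$, the linear equation on $\DD\times\mathbb B$ is
exponentially stable, because its semigroup is the tensor product of the damped semigroup on
$\DD$ with a unitary group. Yet by Theorem \ref{thmS} there is no neighbourhood of zero in
the energy space on which \eqref{semi} holds with fixed constants.

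\subsection{Orientation}
The argument has five steps.
\begin{itemize}
\item[Step 1:] A narrow soliton of a damped focusing equation on a circle stays out of the
damped region (Lemma \ref{soliton}). We use a modulated energy in the spirit of Bronski and
Jerrard \cite{BJ}.
\item[Step 2:] That equation is the large amplitude limit of a defocusing system for two
waves (Lemma \ref{subsonic}). This resembles the subsonic limit of the Zakharov system
\cite{AA}. A change of unknowns turns the damping into a transport term.
\item[Step 3:] The system is the high frequency limit of \eqref{nls} on a torus (Lemma
\ref{average}), by resonant averaging as in \cite{Sch,CDS}. The trapped wave is given the
higher frequency, so that it carries the energy.
\item[Step 4:] On the disc we derive the focusing equation directly. The linear dynamics on
a circle attached to periodic rays appears in \cite{ALM}, and the slow growth of the $L^4$
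norms of radial eigenfunctions is used in \cite{Tz}.
\item[Step 5:] We multiply a solution on the disc by a whispering gallery mode of the ball
to make the energy small.
\end{itemize}

\section{The focusing model, solitons, self-trapping}

Let $U,Q,b\in C^\infty(\T_\ell;\R)$ and $\D=\partial_s+iU$. Let
$\kappa(t)=\kappa_0e^{\alpha t}$ with $\kappa_0>0$ and $\alpha\in\R$. We consider
\begin{equation}\label{model}
i\partial_t\psi+\D^2\psi+\kappa(t)|\psi|^2\psi+Q\psi+ib\psi=0\qquad\text{on }\T_\ell .
\end{equation}
Primes denote space derivatives and dots denote time derivatives.

\begin{lemma}[Self-trapping]\label{soliton}
Assume that $b\ge0$, that $b=0$ near $0$, and that $Q'(0)=0$. For all $T>0$ and
$\varepsilon\in(0,1)$, equation \eqref{model} has a smooth solution on $[0,T]$ with
$\|\psi(t)\|^2>(1-\varepsilon)\|\psi(0)\|^2$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Put $\rho=|\psi|^2$, $j=\Im(\bar\psi\,\D\psi)$, $M=\int\rho$ and
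$H=\int(|\D\psi|^2-\frac\kappa2\rho^2)$. Smooth solutions satisfy
\begin{align}
&\partial_t\rho+2j'=-2b\rho,\label{id1}\\
&\partial_tj+\bigl(2|\D\psi|^2-\tfrac12\rho''-\tfrac\kappa2\rho^2\bigr)'=Q'\rho-2bj,
\label{id2}\\
&\dot H=2\int Q'j-2\int b\,(|\D\psi|^2-\kappa\rho^2)+\int b''\rho
-\frac{\alpha\kappa}2\int\rho^2.\label{id3}
\end{align}
By \eqref{id1}, \eqref{id3} and the Gagliardo--Nirenberg inequality, the $H^1$ norm stays
finite. Smooth data therefore give smooth solutions on $[0,T]$.

Fix $0<d<\ell/4$ with $b=0$ on $[-2d,2d]$. Let $\chi\in C^\infty(\T_\ell;[0,1])$ vanish on
$[-d,d]$ and equal $1$ on $[2d,\ell-2d]$. For large $\lambda$ take
\[
\psi(0,s)=(1-\chi(s))\,e^{-i\int_0^sU}\,\sqrt{2/\kappa_0}\;\frac{\lambda}{\cosh\lambda s},
\qquad|s|\le\ell/2,
\]
and define
\[
I=\int\sin^2(\pi s/\ell)\,\rho,\qquad\mathcal D=H+\frac{\kappa^2M^3}{48}.
\]
The uncut profile on the line has $M=4\lambda/\kappa_0$ and $H=-4\lambda^3/(3\kappa_0)$, so
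that $\mathcal D=0$. Hence
\begin{equation}\label{init}
M(0)=4\lambda/\kappa_0+o(1),\qquad j(0,\cdot)=0,\qquad|\mathcal D(0)|+I(0)\le C/\lambda.
\end{equation}
Constants in this proof may depend on $T$ but not on $\lambda$. We work on the largest
initial subinterval of $[0,T]$ on which $I\le1$. There $0\ge\dot M\ge-CI$, so $M$ is large.

\smallskip\noindent\emph{Coercivity.} At a fixed time, let $s_0$ minimize $\rho$ on
$[2d,\ell-2d]$. Identify $\T_\ell$ with $[s_0-\ell,s_0]$ and set
\[
S(s)=\int_{s_0-\ell}^s\rho-\frac M2,\qquad
B=\int\Bigl|\D\psi+\frac\kappa2S\psi\Bigr|^2,\qquad
A=\int\chi^2\bigl(|\D\psi|^2+M^2\rho\bigr).
\]
We have $\int S\rho'=M\rho(s_0)-\int\rho^2$ and $\int S^2\rho=M^3/12$. Expanding the square
gives
\[
B=\mathcal D+\tfrac\kappa2M\rho(s_0).
\]
The same expansion with the weight $\chi^2$, after dropping the nonnegative boundary term,
gives
\[
B\ge\int\chi^2\Bigl(|\D\psi|^2+\frac{\kappa^2}4S^2\rho\Bigr)
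-\frac\kappa2\int\chi^2\rho^2-\kappa\int\chi\chi'S\rho .
\]
The mass outside $[-d,d]$ is at most $CI\le C$. Thus $M/4\le|S|\le M/2$ on $\supp\chi$, and
\[
\int\chi^2\rho^2\le C\|\chi\psi\|_{L^\infty}^2
\le C\|\chi\psi\|\bigl(\|\chi\D\psi\|+\|\chi'\psi\|\bigr)\le\frac CM(A+I).
\]
It follows that $B\ge cA-C(A+I)/M-C\sqrt{AI}$. The choice of $s_0$ also gives
$M\rho(s_0)\le CA/M$. For large $\lambda$ we conclude that
\begin{equation}\label{coer}
A+\int\chi^2\rho^2\le C(B+I),\qquad|B-\mathcal D|\le\frac CM(B+I).
\end{equation}
Moreover $j=\Im\bigl(\bar\psi(\D\psi+\frac\kappa2S\psi)\bigr)$, so
\begin{equation}\label{cur}
\Bigl|\int gj\Bigr|\le C_g\sqrt{BI}\qquad\text{if }g\in C^\infty(\T_\ell)\text{ and }g(0)=0.
\end{equation}

\smallskip\noindent\emph{Evolution.} Let $h\in C^\infty(\T_\ell;\R)$ equal $s$ on
$[-2d,2d]$, and put $J=\int hj$. The functions $b$ and $h'-1$ are supported where $\chi=1$,
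and $Q'(0)=0$. So \eqref{id1}--\eqref{id3}, \eqref{coer} and \eqref{cur} yield
$\dot I\le C(B+I)$ and
\[
\dot J=2H+\frac\kappa2\int\rho^2+O(B+I),\qquad
\dot{\mathcal D}\le\alpha\Bigl(\frac{\kappa^2M^3}{24}-\frac\kappa2\int\rho^2\Bigr)+C(B+I).
\]
In the last inequality we used $\dot M\le0$. Adding, we find
$\dot{\mathcal D}+\alpha\dot J\le2\alpha\mathcal D+C(B+I)$.

For a large constant $C_1$, the functional $\mathcal L=\mathcal D+\alpha J+C_1I$ is
comparable with $B+I$, and therefore $\dot{\mathcal L}\le C\mathcal L$. By \eqref{init} and
Gronwall's lemma, $I\le C/\lambda$. Hence the subinterval is all of $[0,T]$, and
$M(t)\ge M(0)-C/\lambda$ there. It remains to take $\lambda$ large.
\end{proof}

\section{Flat tori}

Assume (T). After a translation we have $s_*=0$. Put
\[
k=-U_0(0)\in\mathcal G,\qquad U=U_0+k,\qquad\sigma=1+p/2,
\]
and let $\phi$ be a periodic primitive of $U_0$. Then $U(0)=0$ and $U'=\bar b-b$.

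\subsection{The resonant system}
For complex numbers with $|w|<|v|$, Parseval's identity and the binomial series give
\[
\frac1{2\pi\sigma}\int_0^{2\pi}|v+we^{i\theta}|^{2\sigma}\,d\theta=\mathcal F(|v|^2,|w|^2),
\qquad
\mathcal F(\rho_1,\rho_2)=\frac1\sigma\sum_{j\ge0}\binom\sigma j^2\rho_1^{\sigma-j}\rho_2^j .
\]
We write $\mathcal F_1,\mathcal F_2$ for the partial derivatives. Let $Z=v+we^{i\theta}$.
Differentiation in $\bar v$ and $\bar w$ shows that the Fourier coefficients of $|Z|^pZ$ of
index $0$ and $1$ are $\mathcal F_1v$ and $\mathcal F_2w$. This leads to the following
system on $\T_\ell$:
\begin{equation}\label{sys}
\begin{cases}
i\partial_tv+(\partial_s+ik)^2v+ibv=\mathcal F_1(|v|^2,|w|^2)\,v,\\
i\partial_tw+(\partial_s+ik)^2w+ibw=\mathcal F_2(|v|^2,|w|^2)\,w.
\end{cases}
\end{equation}

\begin{lemma}[Large amplitude limit]\label{subsonic}
For all $T>0$ and $\varepsilon\in(0,1)$, system \eqref{sys} has a smooth solution on $[0,T]$
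such that $|w|<|v|$ everywhere and $\|w(t)\|^2>(1-\varepsilon)\|w(0)\|^2$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Let $\psi$ be the solution given by Lemma \ref{soliton} for
\begin{equation}\label{par}
\kappa_0=\tfrac12\sigma(\sigma^2-1),\qquad\alpha=(2-p)\bar b,\qquad Q=\sigma U^2 .
\end{equation}
Note that $Q'(0)=0$ because $U(0)=0$.

The function $\Phi=\mathcal F-\sigma^{-1}-(\rho_1-1)-\sigma\rho_2$ vanishes at $(1,0)$
together with its gradient. At that point
\[
\Phi_{11}=\sigma-1,\qquad\Phi_{12}=\sigma(\sigma-1),\qquad
\Phi_{22}=\tfrac12\sigma(\sigma-1)^2 .
\]
On a small closed neighbourhood $\mathcal O$ of $(1,0)$ we therefore have
\begin{gather}
c(\rho_1-1)^2-C\rho_2^2\le\Phi\le C\bigl((\rho_1-1)^2+\rho_2^2\bigr),\label{Phi1}\\
\Phi_2-\sigma\Phi_1=-\kappa_0\rho_2+O\bigl((\rho_1-1)^2+\rho_2^2\bigr).\label{Phi2}
\end{gather}
The minus sign in \eqref{Phi2} is what makes the limit focusing.

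For small $\delta>0$ put $R=\delta^{-2/p}e^{-\bar bt}$, $\Theta=\int_0^tR^p$ and
$c_0(t)=e^{-p\bar bt}$. Substitute
\[
v=R\,e^{i\phi-i\Theta}\,V,\qquad w=\delta R\,e^{i\phi-i\sigma\Theta}\,W .
\]
Since $\D^2=\partial_s^2+2iU\partial_s+i(\bar b-b)-U^2$, the damping terms cancel, and
\eqref{sys} becomes
\begin{equation}\label{VW}
\begin{cases}
i(\partial_t+2U\partial_s)V+V''=(U^2+c_0\delta^{-2}\Phi_1)\,V,\\
i(\partial_t+2U\partial_s)W+W''=(U^2+c_0\delta^{-2}\Phi_2)\,W.
\end{cases}
\end{equation}
Here $\Phi$ and its derivatives are evaluated at $(|V|^2,\delta^2|W|^2)$. We take $V(0)=1$
and $W(0)=\psi(0)$. As $H^1(\T_\ell)$ is an algebra, a smooth solution exists as long as its
$H^1$ norm is bounded and $(|V|^2,\delta^2|W|^2)$ stays in $\mathcal O$. Constants below do
not depend on $\delta$.

\smallskip\noindent\emph{Uniform bounds.} Put $r=\delta^{-2}(|V|^2-1)$ and
$\mathcal K=\delta^{-2}|V'|^2+|W'|^2$, and define
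\[
\mathcal E=\int\bigl(\mathcal K+c_0\delta^{-4}\Phi+U^2(r+|W|^2)\bigr),\qquad
\mathcal M=\int(\mathcal K+r^2).
\]
Without the terms $2U\partial_s$, system \eqref{VW} is Hamiltonian with energy
$\mathcal E$. So only those terms and the time dependence of $c_0$ contribute to
$\dot{\mathcal E}$:
\[
\dot{\mathcal E}=\int\Bigl(-2U'\mathcal K+(2U'-p\bar b)\,c_0\delta^{-4}\Phi
+2(U^3)'(r+|W|^2)\Bigr).
\]
Also $\frac d{dt}\|W\|^2=2\int U'|W|^2$. Hence $\|W\|\le C$ and
$\int|W|^4\le C(1+\mathcal M^{1/2})$. With \eqref{Phi1} this gives
$\mathcal M\le C(\mathcal E+C)$ and $|\dot{\mathcal E}|\le C(\mathcal M+1)$. Since
$\mathcal E(0)\le C$, Gronwall's lemma yields $\mathcal M\le C$. In particular
\begin{equation}\label{bds}
\|W\|_{H^1}+\|r\|\le C,\qquad\|V'\|+\bigl\||V|^2-1\bigr\|_{L^\infty}\le C\delta .
\end{equation}
For small $\delta$ the boundary of $\mathcal O$ is never reached. The solution thus exists on
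$[0,T]$, satisfies \eqref{bds} there, and has $|w|<|v|$.

\smallskip\noindent\emph{Passage to the limit.} The real function
$h_\delta=U^2+c_0\delta^{-2}\Phi_1$ is bounded in $L^\infty(0,T;L^2)$, and $q=V'/V$ tends to
zero in that space. Divide the first equation of \eqref{VW} by $V$ and differentiate in $s$.
We obtain
\[
h_\delta'=i\partial_tq+(2iUq+q'+q^2)'\longrightarrow0\qquad\text{in distributions.}
\]
Along a subsequence, $h_\delta$ therefore converges weakly-$*$ to a bounded function
$h_0(t)$ of time alone. By \eqref{Phi2} and \eqref{bds}, the potential in the second
equation equals
\[
(1-\sigma)U^2+\sigma h_\delta-\kappa_0c_0|W|^2+O_{L^2}(\delta).
\]
So $\partial_tW$ is bounded in $L^\infty(0,T;H^{-1})$. By the Arzel\`a--Ascoli theorem, a
further subsequence of $W$ converges uniformly on $[0,T]\times\T_\ell$. Its limit
$W_0\in L^\infty(0,T;H^1)$ solves
\[
i(\partial_t+2U\partial_s)W_0+W_0''
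=\bigl((1-\sigma)U^2+\sigma h_0-\kappa_0c_0|W_0|^2\bigr)W_0 .
\]
Then $\exp(-\bar bt+i\sigma\int_0^th_0)\,W_0$ solves \eqref{model} with the coefficients
\eqref{par} and the datum $\psi(0)$. Bounded solutions are unique, by an $L^2$ estimate of
the difference, so this function is $\psi$. Consequently
$\|w(t)\|/\|w(0)\|\to\|\psi(t)\|/\|\psi(0)\|$ uniformly on $[0,T]$, and a small $\delta$
gives the claim.
\end{proof}

\subsection{High frequencies}

\begin{lemma}[Averaging]\label{average}
Let $(v,w)$ be a smooth solution of \eqref{sys} on $[0,T]$ with $|w|<|v|$, and let $K\ge1$
be an integer. There are numbers $\lambda_n\to\infty$ and smooth solutions $y_n$ of
\eqref{nls} on $[0,T]$ such that
\[
\lambda_n^{-2}E(y_n(t))\longrightarrow
\frac{|\Omega|}{2\ell}\bigl(\|v(t)\|^2+(1+K)^2\|w(t)\|^2\bigr)
\qquad\text{uniformly on }[0,T].
\]
\end{lemma}

\begin{proof}
Write $q^\perp$ for the component of $q\in\R^N$ orthogonal to $\mathbf n$. Since $e$ is
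primitive, $q^\perp\ne0$ for all $q\in\Gamma^*\setminus\Z e$. Since $N\ge2$, there is a unit
vector $\omega\perp\mathbf n$ with $\omega\cdot q\ne0$ for all such $q$.

As $k\in\mathcal G$, there are $\alpha_n\in\Gamma^*$ with $\alpha_n\cdot\mathbf n\to k$. By
recurrence of the linear flow on $\R^N/\Gamma^*$, there are $\lambda_n\ge n(1+|\alpha_n|)$
and $\zeta_n\in\Gamma^*$ with $\zeta_n-\lambda_n\omega\to0$. Set
\[
\xi_n=\alpha_n+\zeta_n,\qquad\eta_n=K\zeta_n,\qquad
\varpi_n=|\xi_n^\perp+\eta_n^\perp|^2-|\xi_n^\perp|^2 .
\]
Then $\xi_n\cdot\mathbf n\to k$ and $\eta_n\cdot\mathbf n\to0$. We look for a solution of the
form
\[
y_n(t,x)=e^{i(\xi_n\cdot x-|\xi_n^\perp|^2t)}\,Y_n(t,x,\eta_n\cdot x-\varpi_nt),
\]
where $Y_n(t,x,\theta)$ is defined on $[0,T]\times\Omega\times\T_{2\pi}$. It suffices that
\begin{equation}\label{lift}
i\partial_tY_n=P_nY_n+G(Y_n),\qquad G(Y)=|Y|^pY-iaY,
\end{equation}
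where $P_n$ multiplies $e^{iq\cdot x+ij\theta}$, for $(q,j)\in\Gamma^*\times\Z$, by
\[
P_n(q,j)=|\xi_n+j\eta_n+q|^2-|\xi_n^\perp|^2-j\varpi_n .
\]
For fixed $(q,j)$ and $n\to\infty$,
\[
P_n(q,j)=\begin{cases}
\lambda_n^2\bigl(K^2j(j-1)+o(1)\bigr),&j\notin\{0,1\},\\
\lambda_n\bigl(2(1+jK)\,\omega\cdot q+o(1)\bigr),&j\in\{0,1\},\ q\notin\Z e,\\
(k+q\cdot\mathbf n)^2+o(1),&j\in\{0,1\},\ q\in\Z e.
\end{cases}
\]
Let $\Pi$ be the projection on the modes of the third kind. On every other mode
$|P_n(q,j)|\to\infty$. With $Z=v+we^{i\theta}$ and $P=-(\partial_s+ik)^2$, system
\eqref{sys} reads $i\partial_tZ=PZ+\Pi G(Z)$.

The function $Z$ does not vanish. We modify $|Y|^pY$ on $\{|Y|<\frac12\min|Z|\}$ so that it
becomes smooth. Fix an integer $m>(N+3)/2$. Then $G$ is Lipschitz on bounded subsets of
$H^m(\Omega\times\T_{2\pi})\subset C^1$, and $e^{-itP_n}$ is unitary on $H^m$. The local
solution of \eqref{lift} with $Y_n(0)=Z(0)$ satisfies
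\[
(Y_n-Z)(t)=-i\int_0^te^{-i(t-t')P_n}
\Bigl[G(Y_n)-G(Z)+(P_n-P)Z+(1-\Pi)G(Z)\Bigr]\,dt' .
\]
Here $(P_n-P)Z\to0$ in $C([0,T];H^m)$. The integral of the last term also tends to zero in
that space. To see this, approximate $(1-\Pi)G(Z)$ by a finite Fourier sum and integrate each
mode by parts in $t'$.

Gronwall's lemma and a continuity argument now show that $Y_n$ exists on $[0,T]$ for large
$n$, and that $Y_n\to Z$ in $C([0,T];H^m)$. In particular $Y_n$ never enters the set where
$G$ was modified. Higher regularity propagates, so $y_n$ is a smooth solution of
\eqref{nls}.

Finally, $y_n$ is uniformly bounded, and
\[
\lambda_n^{-1}|\nabla y_n|=\bigl|v+(1+K)\,w\,e^{i(\eta_n\cdot x-\varpi_nt)}\bigr|+o(1)
\]
uniformly. We square and integrate. The cross term tends to zero because
$|\eta_n|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmT}]
Take $(v,w)$ from Lemma \ref{subsonic}. For large $K$, the limit in Lemma \ref{average}
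exceeds $1-\varepsilon$ times its initial value on all of $[0,T]$. Fix such a $K$ and take
$n$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corG}]
Uniform stabilization implies $a\not\equiv0$. A geodesic that misses $\supp a$ is then not
dense. It is therefore closed, and is a fibre for some primitive $e\in\Gamma^*$. By
compactness, $b$ vanishes on an interval.

Complete $e$ to a basis $(e,f)$ of $\Gamma^*$. A Gram matrix of $\Gamma^*$ is proportional
to the adjugate of one of $\Gamma$. Hence $|e|^2$, $e\cdot f$ and $|f|^2$ are linearly
independent over $\mathbb Q$. Remark \ref{cases}(iv) gives (T), and Theorem \ref{thmT}
contradicts \eqref{unif}.
\end{proof}

\section{The disc}

Let $p=2$ and assume (D). We use polar coordinates in which the undamped diameter is
$\theta\in\pi\Z$. The function
\[
b(\theta)=\frac12\int_{-1}^1a(re^{i\theta})\,dr
\]
is smooth and $\pi$-periodic, and it vanishes near $0$.

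\subsection{Eigenfunctions}
For $m\in\Z$ let $j_{mn}$ be the $n$-th positive zero of the Bessel function $J_{|m|}$, and
put
\[
e_{mn}(r)=\sqrt2\,J_{|m|}(j_{mn}r)/|J_{|m|}'(j_{mn})| .
\]
For each $m$ these functions form an orthonormal basis of $L^2((0,1),r\,dr)$, whose inner
product we denote by $(\cdot,\cdot)$. The Dirichlet eigenfunctions of the disc are
$e_{mn}e^{im\theta}$, with eigenvalues $j_{mn}^2$.

We use the following classical facts \cite[Chapters VII and XV]{Wa}. For all $m$ and $n$,
$j_{m,n+1}-j_{mn}\ge1$. For fixed $m\ge0$,
\begin{gather}
J_m(x)=\sqrt{\tfrac2{\pi x}}\Bigl(\cos\bigl(x-\tfrac{m\pi}2-\tfrac\pi4\bigr)+O(x^{-1})\Bigr),
\qquad|J_m'(j_{mn})|=\sqrt{\tfrac2{\pi j_{mn}}}\bigl(1+O(n^{-1})\bigr),\label{bes}\\
j_{mn}=\tilde\beta-\frac{4m^2-1}{8\tilde\beta}+O(n^{-3}),\qquad
\tilde\beta=\pi\bigl(n+\tfrac m2-\tfrac14\bigr).\label{mcm}
\end{gather}
We write $\langle m\rangle=1+|m|$.

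\begin{lemma}\label{eig}
There is an absolute constant $C$ such that
\[
e_{mn}(r)^2\le C\min\bigl(j_{mn},\langle m\rangle/r\bigr),\qquad
\int_0^r e_{mn}(r')^2\,r'\,dr'\le Cr .
\]
\end{lemma}

\begin{proof}
For $m=0$ this follows from \eqref{bes} and $|J_0|\le1$. Let $m\ne0$, and put $j=j_{mn}$,
$u=\sqrt r\,e_{mn}$ and $q=(m^2-\frac14)/r^2$. Then $u''+(j^2-q)u=0$. The function
$S=u'^2+(j^2-q)u^2$ satisfies
\[
S'=2qu^2/r\ge0,\qquad(rS)'=u'^2+(j^2+q)u^2 .
\]
Since $\int_0^1(u'^2+qu^2)=j^2$, integration gives $S(1)=2j^2$. Hence
$\int_0^r(u'^2+j^2u^2)\le rS(r)\le2j^2r$. This implies $\int_0^ru^2\le2r$ and
$u(r)^2\le2jr$. In particular $u^2\le4|m|$ for $r\le2|m|/j$. For larger $r$ we have
$q\le j^2/4$, and $S\le2j^2$ gives $u^2\le8/3$.
\end{proof}

Let $\beta=\pi(k-\frac14)$, where $k\ge2$ is an integer that will tend to infinity.
Constants below do not depend on $k$. The operator $L=-\Delta-\beta^2-\frac14$ has the
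eigenvalues $\mu_{mn}=j_{mn}^2-\beta^2-\frac14$.

Call $(m,n)$ \emph{resonant} if $m$ is even and $n=k-|m|/2$. For a resonant pair write
$\mu_m=\mu_{mn}$ and $\phi_m=(-1)^{m/2}e_{mn}$. For fixed $m$, \eqref{mcm} gives
\begin{equation}\label{disp}
\mu_m\to-m^2\quad(m\text{ even}),\qquad
|j_{mn}-\beta|\ge1\ \text{ for all nonresonant $(m,n)$, if $k$ is large.}
\end{equation}
The limit $-m^2$ is the reversed angular dispersion mentioned in the introduction.

By \eqref{bes} and \eqref{mcm},
\[
\phi_m(r)=\sqrt{2/r}\,\bigl(\cos(\beta r-\tfrac\pi4)+O_m(1/(\beta r))\bigr)
\qquad\text{for }r\ge1/\beta .
\]
By Lemma \ref{eig}, $\phi_m^2\le C_m\beta$ everywhere. The means of $4\cos^4$ and $2\cos^2$
are $3/2$ and $1$. So for fixed even indices and $h\in C[0,1]$,
\begin{equation}\label{ints}
\frac1{\log\beta}\int_0^1\phi_{m_1}\phi_{m_2}\phi_{m_3}\phi_{m_4}\,r\,dr\to\frac32,\qquad
\int_0^1h\,\phi_{m_1}\phi_{m_2}\,r\,dr\to\int_0^1h\,dr .
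\end{equation}
This suggests the substitution $y=(\log\beta)^{-1/2}e^{-i(\beta^2+1/4)t}u$, which turns
\eqref{nls} into
\begin{equation}\label{ueq}
(i\partial_t-L)u=\mathcal N(u),\qquad\mathcal N(u)=\frac{|u|^2u}{\log\beta}-iau .
\end{equation}

\subsection{Estimates uniform in the frequency}
Put $\omega(r)=(r+1/\beta)^{-1/2}$ and $\varrho=1+\omega^2/\log\beta$. For functions of $r$
define
\[
|f|_\pm^2=\int_0^1|f|^2\varrho^{\pm1}\,r\,dr,\qquad|f|_*=\sup_r|f|/\omega .
\]
Lemma \ref{eig} gives
\begin{equation}\label{enorm}
|e_{mn}|_+\le C,\qquad
|e_{mn}|_*\le C\bigl(\langle m\rangle+j_{mn}/\beta\bigr)^{1/2}
\le C\bigl(\langle m\rangle^{1/2}+\langle\mu_{mn}\rangle^{1/4}\bigr),
\end{equation}
where the first bound uses an integration by parts.

For $u=\sum_m\int_\R e^{i(m\theta-\tau t)}\hat u(\tau,m)(r)\,d\tau$ and
$\Lambda=1+|m|+|\tau|$, define Banach spaces $X$ and $Y$ by the norms
\[
\|u\|_X=\sum_m\int_\R\bigl(\Lambda|\hat u|_++|\hat u|_*\bigr)\,d\tau,\qquad
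\|u\|_Y=\sum_m\int_\R\Lambda|\hat u|_-\,d\tau .
\]
Both norms are invariant under complex conjugation. Multiplication by a function in
$C_c^\infty(\R_t)$ is bounded on $Y$, uniformly in $k$.

Since $\omega^2\le\varrho\log\beta$, we have
$|f_1f_2f_3|_-\le\log\beta\,|f_1|_+|f_2|_*|f_3|_*$. The weight $\Lambda$ is subadditive, so
in a convolution we may use $|\cdot|_+$ on the factor that carries it. The angular Fourier
coefficients of $a$ decay rapidly, uniformly in $r$. These remarks give
\begin{equation}\label{tri}
\frac1{\log\beta}\|u_1u_2u_3\|_Y\le3\|u_1\|_X\|u_2\|_X\|u_3\|_X,\qquad
\|au\|_Y\le C\|u\|_X .
\end{equation}

For $\gamma\ge1$ define $\mathcal R_\gamma=(i\partial_t+i\gamma-L)^{-1}$ by
\[
\widehat{\mathcal R_\gamma F}(\tau,m)
=\sum_n\frac{(\hat F(\tau,m),e_{mn})}{\tau+i\gamma-\mu_{mn}}\,e_{mn},
\]
and put $d_{mn}(\tau)=|\tau+i\gamma-\mu_{mn}|$.

\begin{lemma}\label{resol}
With $C$ independent of $k$ and $\gamma$,
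\[
\|\mathcal R_\gamma F\|_X
\le C\sum_m\int_\R\Lambda\sum_nd_{mn}^{-3/4}\,|(\hat F,e_{mn})|\,d\tau
\le C\gamma^{-1/4}\|F\|_Y .
\]
\end{lemma}

\begin{proof}
We have $d_{mn}\ge1$ and $\langle\mu_{mn}\rangle\le C\Lambda d_{mn}$. So \eqref{enorm} gives
$\Lambda|e_{mn}|_++|e_{mn}|_*\le C\Lambda d_{mn}^{1/4}$, which proves the first inequality.

For the second, note that $|(\hat F,e_{mn})|\le|\hat F|_-|e_{mn}|_+\le C|\hat F|_-$. Let
$j_*=\max(0,\tau+\beta^2+\frac14)^{1/2}$. Then
$d_{mn}\ge\frac12\bigl(\gamma+(j_{mn}-j_*)^2\bigr)$. For fixed $m$ the numbers $j_{mn}$ are
at least $1$ apart, so $\sum_nd_{mn}^{-3/4}\le C\gamma^{-1/4}$.
\end{proof}

\subsection{The focusing limit}
Let $\psi$ be the solution given by Lemma \ref{soliton} for $\ell=\pi$, $U=Q=0$, $\alpha=0$
and $\kappa_0=3/2$. Extend $\bar\psi$ to a function $g\in C_c^\infty(\R\times\T_\pi)$. The
complex conjugate of \eqref{model} says that
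\[
f:=i\partial_tg-\partial_\theta^2g-\tfrac32|g|^2g+ibg
\]
vanishes for $0\le t\le T$.

By \eqref{disp} we can choose $m_k\to\infty$, with $m_k\le k$, so slowly that
$|\mu_m+m^2|\le1$ for all even $m$ with $|m|\le m_k$. For a $\pi$-periodic function
$h=\sum h_m(t)e^{im\theta}$ put
\[
\mathcal Ih=\sum_{|m|\le m_k,\ m\text{ even}}h_m(t)\,\phi_m(r)\,e^{im\theta}.
\]
The profiles in this sum satisfy $|\phi_m|_+\le C$ and
$|\phi_m|_*\le C\langle m\rangle^{1/2}$, by \eqref{enorm}. Our approximate solution is
$G=\mathcal Ig$. It satisfies $\|G\|_X\le C$, and its residual is
\[
F=(i\partial_t-L)G-\mathcal N(G)-\mathcal If .
\]

\begin{lemma}\label{resid}
For fixed $\gamma\ge1$, we have $\|\mathcal R_\gamma(e^{-\gamma t}F)\|_X\to0$ as
$k\to\infty$.
\end{lemma}

\begin{proof}
Write $F^\gamma=e^{-\gamma t}F$. The coefficients $g_m$ and $f_m$ are supported in a fixed
interval and decay rapidly in $m$, together with all their derivatives. The bounds on
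$\phi_m$ and $\mu_m$, and the product estimate preceding \eqref{tri}, therefore give
$|\widehat{F^\gamma}(\tau,m)|_-\le C_\gamma\Lambda^{-4}$ uniformly in $k$. By Lemma
\ref{resol} and dominated convergence, it suffices to show for fixed $(\tau,m)$ that
\[
\sum_nd_{mn}^{-3/4}\,\bigl|(\widehat{F^\gamma}(\tau,m),e_{mn})\bigr|\to0 .
\]

For nonresonant pairs and large $k$, \eqref{disp} gives
\[
d_{mn}\ge\tfrac12|j_{mn}^2-\beta^2|\ge\tfrac14\bigl(\beta+(j_{mn}-\beta)^2\bigr).
\]
These pairs contribute $O(\beta^{-1/4})$.

If $m$ is even there is also one resonant pair. Let $F_m(t)$ and $a_m$ denote angular
Fourier coefficients. For even $m'$ we have $\int_0^1a_{m'}\,dr=b_{m'}$. So \eqref{disp},
\eqref{ints} and dominated convergence in the convolution sums give
\[
(F_m(t),\phi_m)\longrightarrow
i\dot g_m+m^2g_m-\tfrac32(|g|^2g)_m+i(bg)_m-f_m=0 .
\]
The convergence is bounded, and the supports in $t$ lie in a fixed interval. Hence
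$(\widehat{F^\gamma}(\tau,m),\phi_m)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Write $\mathcal N(G+z)-\mathcal N(G)=\mathcal N_1(z)+\mathcal N_2(z)+\mathcal N_3(z)$, where
$\mathcal N_j$ is homogeneous of degree $j$ over $\R$. By \eqref{tri} and Lemma \ref{resol}
we can fix $\gamma$, independently of $k$, so that $\mathcal R_\gamma\mathcal N_1$ has norm
at most $1/2$ on $X$. Choose $\chi\in C_c^\infty(\R)$ equal to $e^{\gamma t}$ on $[0,T]$, and
consider the equation
\[
z=\mathcal R_\gamma\bigl[\mathcal N_1(z)+\chi\,\mathcal N_2(z)+\chi^2\mathcal N_3(z)
-e^{-\gamma t}F\bigr].
\]
By \eqref{tri}, the right-hand side has Lipschitz constant at most $3/4$ on a ball of $X$
centred at zero whose radius does not depend on $k$. By Lemma \ref{resid}, its value at
$z=0$ tends to zero. For large $k$ there is thus a fixed point, and $\|z\|_X\to0$.

Put $u=G+e^{\gamma t}z$. On $[0,T]$ we have $f=0$, so $u$ satisfies \eqref{ueq} when tested
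against any eigenfunction. The definition of $X$ shows that $u$ is bounded in
$C^1([0,T];L^2)$ and that $|u|\le C\beta^{1/2}$. Hence $\mathcal N(u)\in C([0,T];L^2)$, with
norm $O(\beta)$. The equation now gives $u\in C([0,T];H^2\cap H^1_0)$ and
$\|Lu\|=O(\beta)$. Uniformly on $[0,T]$ we therefore have
\[
\|u(t)\|^2\to2\|\psi(t)\|^2_{L^2(\T_\pi)},\qquad
\|\nabla u\|^2=\beta^2\|u\|^2+O(\beta),\qquad\|u\|_{L^4}^4=O(\beta).
\]
For the corresponding solution $y$ of \eqref{nls} this means that
\[
E_0(y(t))=\frac{\|\psi(t)\|^2+o(1)}{\log\beta},\qquad
E(y(t))=\frac{\beta^2\bigl(\|\psi(t)\|^2+o(1)\bigr)}{\log\beta}.
\]
The theorem follows from the choice of $\psi$, on taking $k$ large.
\end{proof}

\section{Small energy in higher dimensions}

We write points of $\DD\times\mathbb B$ as $(x,z)$. For $m\ge1$, let
$\mathcal S_m\subset L^2(\mathbb B)$ consist of the functions that are multiplied by
$e^{im\alpha}$ when the $(z_1,z_2)$-plane is rotated by any angle $\alpha$.

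\begin{lemma}\label{gallery}
The lowest Dirichlet eigenvalue $\lambda_m$ of $-\Delta_z$ in $\mathcal S_m$ is simple, and
$\lambda_m\sim m^2$. The rest of the spectrum in $\mathcal S_m$ lies in
$[\lambda_m+m,\infty)$. The normalized eigenfunction $\varphi_m$ satisfies
\[
K_m:=\|\varphi_m\|_{L^4}^4\asymp\|\varphi_m\|_{L^\infty}^2\asymp m^{\frac23+\frac{d-2}2}
\qquad\text{as }m\to\infty .
\]
\end{lemma}

\begin{proof}
The spherical harmonics that occur in $\mathcal S_m$ have degree at least $m$. Up to a
constant, the only one of degree $m$ is the normalized multiple $Y_m$ of $(z_1+iz_2)^m$.
With $\nu=m+d/2-1$, the corresponding radial operator is
$-\partial_r^2+(\nu^2-\frac14)r^{-2}$ on $L^2(0,1)$. Raising the degree raises this operator
by at least $2\nu+1$. The positive zeros of $J_\nu$ exceed $\nu$ and are at least $\pi$
apart. This proves the simplicity and the gap.

Write $\varphi_m=r^{-(d-1)/2}u(r)\,Y_m$ with $u>0$ and $\int_0^1u^2=1$. A trial function
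supported in $1-r\le m^{-2/3}$ gives
\[
\lambda_m-\nu^2+\tfrac14=\int_0^1\bigl(u'^2+(\nu^2-\tfrac14)(r^{-2}-1)u^2\bigr)\,dr
\le Cm^{4/3}.
\]
Thus $\lambda_m\sim m^2$ and $u^2\le2\|u'\|\le Cm^{2/3}$. Also, half of $\int u^2$ comes
from $1-r\le Cm^{-2/3}$, so $\int u^4\ge cm^{2/3}$.

For large $m$, the radial factor $R=r^{-(d-1)/2}u$ is increasing on $(0,\frac12)$, because
there
\[
(r^{d-1}R')'=r^{d-1}\bigl(m(m+d-2)r^{-2}-\lambda_m\bigr)R>0 .
\]
Hence $R^2\le Cm^{2/3}$ on $(0,1)$. Finally,
$\int_{S^{d-1}}(z_1^2+z_2^2)^m\asymp m^{-(d-2)/2}$, which gives
$\|Y_m\|_{L^4}^4\asymp\|Y_m\|_{L^\infty}^2\asymp m^{(d-2)/2}$. We have bounded $K_m$ from
below and $\|\varphi_m\|_{L^\infty}^2$ from above, and $K_m\le\|\varphi_m\|_{L^\infty}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
Let $v$ be the solution on $\DD$ given by Theorem \ref{thmD}, and put
\[
y_0(x,z)=K_m^{-1/2}\,v(0,x)\,\varphi_m(z).
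\]
Constants below may depend on $v$ and $T$ but not on $m$. Since $d\ge5$, Lemma
\ref{gallery} gives $E(y_0)\le Cm^2/K_m\le Cm^{-1/6}$.

The map $\mathcal B_n$ is Lipschitz and has the form $\mathcal B_ny=g_n(|y|)y$ with
$g_n\ge0$. It is the gradient of the Moreau envelope $\Psi_n$ of
$\frac14\|\cdot\|_{L^4}^4$. The functionals $\Psi_n$ are continuous on $L^2$ and increase to
$\frac14\|\cdot\|_{L^4}^4$, and $\|\mathcal B_ny\|_{L^{4/3}}^{4/3}\le4\Psi_n(y)$.

The approximate solutions $y_n$ are strong and unique, and $\|y_n(t)\|\le\|y_0\|$. By
uniqueness, $y_n(t,x,\cdot)\in\mathcal S_m$. Put
$\mathfrak q(y)=\|\nabla y\|^2-\lambda_m\|y\|^2$. Then
\[
\frac d{dt}\Bigl(\tfrac12\mathfrak q(y_n)+\Psi_n(y_n)\Bigr)
=-\int_\Omega a\bigl(|\nabla y_n|^2-\lambda_m|y_n|^2+g_n|y_n|^2\bigr)
+\frac12\int_\Omega\Delta a\,|y_n|^2\le C\|y_0\|^2 .
\]
Indeed $a$ does not depend on $z$, and the integral of the bracket in $z$ is nonnegative by
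the definition of $\lambda_m$. Hence
\begin{equation}\label{qb}
\tfrac12\mathfrak q(y_n(t))+\Psi_n(y_n(t))\le C/K_m\qquad\text{on }[0,T].
\end{equation}

For fixed $m$, this bounds $y_n$ in $L^\infty(0,T;H^1_0)$ and $\mathcal B_ny_n$ in
$L^\infty(0,T;L^{4/3})$. By the equation, $(y_n)$ is then precompact in $C([0,T];L^2)$. Let
$y$ be any limit point. Along a subsequence, $\mathcal B_ny_n\to|y|^2y$ almost everywhere and
hence weakly, as in \cite[Section 2]{CCOSV}. So $y$ is a weak solution. By lower
semicontinuity, \eqref{qb} holds for $y$ with $\frac14\|y\|_{L^4}^4$ in place of $\Psi_n$.

Now choose any Yosida solution $y$ for each $m$, and write
\[
Z:=K_m^{1/2}e^{i\lambda_mt}y=v_m(t,x)\,\varphi_m(z)+Z^\perp,\qquad
v_m=\int_{\mathbb B}Z\,\overline{\varphi_m}\,dz .
\]
The bound just obtained and the spectral gap give, on $[0,T]$,
\[
\|v_m\|_{H^1_0(\DD)}\le C,\qquad\|Z^\perp\|^2\le C/m,\qquad\|Z\|_{L^4}^4\le CK_m .
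\]
Projecting the equation on $\varphi_m$, we obtain
\[
i\partial_tv_m+\Delta_xv_m+iav_m
=K_m^{-1}\int_{\mathbb B}|Z|^2Z\,\overline{\varphi_m}\,dz=|v_m|^2v_m+r_m,
\]
where
\[
\|r_m\|_{L^1(\DD)}\le CK_m^{-1}\|\varphi_m\|_{L^\infty}
\bigl(\|Z\|_{L^4}^2+\|v_m\varphi_m\|_{L^4}^2\bigr)\|Z^\perp\|\le Cm^{-1/2}.
\]
Thus $(v_m)$ is precompact in $C([0,T];L^2(\DD))$. Every limit point $\tilde v$ lies in
$L^\infty(0,T;H^1_0(\DD))$ and solves the cubic problem \eqref{nls} on $\DD$ with datum
$v(0)$.

On a planar domain, solutions of the cubic equation are unique in $L^\infty(0,T;H^1_0)$.
This is Vladimirov's theorem; see \cite[Section 3.6]{Caz}. Its proof uses the equation only
through the inequality
$\frac d{dt}\|v-\tilde v\|^2\le C\int(|v|^2+|\tilde v|^2)|v-\tilde v|^2$, which remains true
in the presence of $a\ge0$. So $\tilde v=v$, and $\|y(t)\|/\|y_0\|\to\|v(t)\|/\|v(0)\|$
uniformly on $[0,T]$. Since the Yosida solutions were chosen arbitrarily, the conclusion
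holds for all of them once $m$ is large.
\end{proof}

\section{Final conclusions}

The table compares our results with the closest positive ones. In its last three rows the
linear equation is exponentially stable, provided $a\not\equiv0$ on the torus and
$a|_{\partial\DD}\not\equiv0$ otherwise.

\begin{center}\small
\begin{tabular}{|p{2.2cm}|p{3.6cm}|p{3.4cm}|p{4.4cm}|}
\hline
Reference&Setting&Damping&Conclusion\\\hline
\cite{CCOSV}&Bounded domain, all $N$, $p$&Multiplier condition, $|\nabla a|^2\lesssim a$
&Mass decay, constants depending on the data\\\hline
\cite{LBM}&Standard torus, $N\le3$, $p=2$&Positive near all faces&Uniform energy decay\\\hline
Theorem \ref{thmT}&Flat torus, $N\ge2$, all $p$&(T)&No uniform energy decay\\\hline
Theorem \ref{thmD}&Disc, $p=2$&(D)
&No uniform mass or energy decay, even for small mass\\\hline
Theorem \ref{thmS}&$\DD\times\mathbb B$, $N\ge7$, $p=2$&(D)
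&No uniform mass decay, even for small energy\\\hline
\end{tabular}
\end{center}

\subsection{Semiglobal versus uniform decay rates}
In all three theorems the solution depends on $T$ and $\varepsilon$. We do not claim that an
individual solution fails to decay. The solutions constructed for Theorems \ref{thmT} and
\ref{thmD} have large energy, so those theorems are compatible with exponential decay on
each bounded set of the energy space. They show that the constants in such an estimate must
degenerate as the set grows. Only Theorem \ref{thmS} excludes an estimate on bounded sets.

Two questions remain open. The first is whether the requirement $U_0(s_*)\in\mathcal G$ can
be removed from (T) on rational tori. We use it to place the soliton at a point where the
flow $2U$ created by the damping is at rest. The second is whether GCC implies
\eqref{unif}. Every damping considered here leaves a periodic ray undamped, so our examples
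do not decide this.

\begin{thebibliography}{99}

\bibitem{AA} H.~Added and S.~Added. Equations of Langmuir turbulence and nonlinear
Schr\"odinger equation: smoothness and approximation. \emph{J. Funct. Anal.}, 79, 1988.

\bibitem{AFM} N.~Anantharaman, C.~Fermanian-Kammerer, and F.~Maci\`a. Semiclassical
completely integrable systems: long-time dynamics and observability via two-microlocal
Wigner measures. \emph{Amer. J. Math.}, 137, 2015.

\bibitem{ALM} N.~Anantharaman, M.~L\'eautaud, and F.~Maci\`a. Wigner measures and
observability for the Schr\"odinger equation on the disk. \emph{Invent. Math.}, 206, 2016.
arXiv:1406.0681.

\bibitem{AM} N.~Anantharaman and F.~Maci\`a. Semiclassical measures for the Schr\"odinger
equation on the torus. \emph{J. Eur. Math. Soc.}, 16, 2014.

\bibitem{BJ} J.~C. Bronski and R.~L. Jerrard. Soliton dynamics in a potential.
\emph{Math. Res. Lett.}, 7, 2000.

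\bibitem{CDS} R.~Carles, E.~Dumas, and C.~Sparber. Multiphase weakly nonlinear geometric
optics for Schr\"odinger equations. \emph{SIAM J. Math. Anal.}, 42, 2010.

\bibitem{CCOSV} M.~M. Cavalcanti, W.~J. Corr\^ea, T.~\"Ozsar\i, M.~Sep\'ulveda, and
R.~V\'ejar-Asem. Exponential stability for the nonlinear Schr\"odinger equation with locally
distributed damping. arXiv:1910.00921, 2019.

\bibitem{Caz} T.~Cazenave. \emph{Semilinear Schr\"odinger Equations}. Courant Lecture Notes
in Mathematics 10, Amer. Math. Soc., 2003.

\bibitem{DGL} B.~Dehman, P.~G\'erard, and G.~Lebeau. Stabilization and control for the
nonlinear Schr\"odinger equation on a compact surface. \emph{Math. Z.}, 254, 2006.

\bibitem{Jaf} S.~Jaffard. Contr\^ole interne exact des vibrations d'une plaque
rectangulaire. \emph{Portugal. Math.}, 47, 1990.

\bibitem{Lau} C.~Laurent. Global controllability and stabilization for the nonlinear
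Schr\"odinger equation on some compact manifolds of dimension 3.
\emph{SIAM J. Math. Anal.}, 42, 2010.

\bibitem{LBM} K.~Le Balc'h and J.~Martin. Global stabilization of the cubic defocusing
nonlinear Schr\"odinger equation on the torus. arXiv:2310.10805, 2023.

\bibitem{Liu} K.~Liu. Locally distributed control and damping for the conservative systems.
\emph{SIAM J. Control Optim.}, 35, 1997.

\bibitem{Loy} C.~Loyola. Unique continuation and stabilization for nonlinear Schr\"odinger
equations under the Geometric Control Condition. arXiv:2510.14632, 2025.

\bibitem{RZ} L.~Rosier and B.-Y. Zhang. Control and stabilization of the nonlinear
Schr\"odinger equation on rectangles. \emph{Math. Models Methods Appl. Sci.}, 20, 2010.

\bibitem{ST} K.~Sacha and E.~Timmermans. Self-localized impurities embedded in a
one-dimensional Bose--Einstein condensate and their quantum fluctuations.
\emph{Phys. Rev. A}, 73, 2006.

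\bibitem{Sch} S.~Schochet. Fast singular limits of hyperbolic PDEs.
\emph{J. Differential Equations}, 114, 1994.

\bibitem{Tz} N.~Tzvetkov. Invariant measures for the nonlinear Schr\"odinger equation on the
disc. \emph{Dyn. Partial Differ. Equ.}, 3, 2006.

\bibitem{Wa} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Second
edition, Cambridge University Press, 1944.

\end{thebibliography}
\end{document}
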